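# A SIMPLEX VARIANT SOLVING THE FEASIBLE PROGRAMS OF SMOOTH SIGN-INVARIANT MODELS IN A POLYNOMIAL EXPECTED NUMBER OF PIVOT STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a sign-invariant model, a linear program with $d$ variables and $n\ge(2+\varepsilon)d$ inequalities is feasible with exponentially small probability. As Adler, Karp and Shamir pointed out, average-case bounds for such models mostly measure the time needed to detect infeasibility. We present a randomized parametric Simplex variant which introduces the constraints in blocks of doubling size. We bound its expected number of pivots, in both phases, *conditional on feasibility*. The objective is assumed throughout to have a uniformly distributed direction, independent of the constraints.

If the constraints are independent and spherically symmetric, or have independent entries uniform on $[-1,1]$, the bound is $O(d^{3/2}\ln^{3/2}(2d)\ln(2n/d))$. For $n\ge3d$ it also holds conditional on the existence of an optimum. We obtain larger polynomial bounds for Smale's model, and for arbitrary constraints subjected to random signs and a random perturbation of inverse polynomial size. Finally, on the solvable programs of the spherical model, every Constraint-By-Constraint algorithm needs $\Omega(d\ln(n/4d))$ expected pivots. Our upper bounds use smoothness of the distribution, and do not cover all sign-invariant models.

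## 1. Introduction

The Simplex method usually needs few pivot steps in practice, although its classical variants need exponentially many in the worst case [KM]. Strongly polynomial algorithms for linear programming have recently been announced (see [LTF]), but they do not account for this behavior.

One line of explanation is probabilistic. Smale [S] studied spherically symmetric data. Adler [A] and Haimovich [H] studied *sign-invariant* models, in which the direction of each inequality is decided by a fair coin. They proved that a parametric Phase II takes $O(d)$ expected pivots on the feasible programs, once a suitable vertex is supplied. Adler, Karp and Shamir [AKS1] treated the complete method. Their Constraint-By-Constraint (CBC) algorithms take an expected number of pivots which is at most exponential in $d$, whatever the number $n$ of constraints. For a lexicographic variant this was reduced to $O(\min(d,n-d)^2)$ in [AKS2], [AM] and [T].

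The last section of [AKS1] raises an objection which applies to all these bounds for the complete method. When $n$ is much larger than $d$, nearly every program is infeasible, and a few constraints already prove it. The programs one wants to solve contribute almost nothing to the average. Dividing the quadratic bound by the probability of feasibility gives an exponential bound as soon as $n\ge(2+\varepsilon)d$.

Later work does not, to our knowledge, bound this conditional average. In Borgwardt's model [Bo] the origin is known to be feasible. Smoothed analysis [ST], [BH] averages over feasible and infeasible perturbations together. The bound of Kelner and Spielman [KS] depends on the bit length of the data. That of Bach, Black, Huiberts and Kafer [BBHK] depends on scaling parameters and on the tolerances within which the program is solved.

In this paper we bound the conditional average. In the spherical model it is
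$$O\big(d^{3/2}\ln^{3/2}(2d)\,\ln(2n/d)\big)$$
for a variant which solves the program exactly and is given no feasible point. For $n=10d$, say, this is smaller than the classical quadratic bound, although the average is taken over an exponentially rare set of programs. We also show that the independence of $n$ proved in [AKS1] is lost on solvable programs: every CBC algorithm needs $\Omega(d\ln(n/4d))$ pivots there.

The proof has three parts. First, conditioning on feasibility at most doubles the density of one constraint given the others. The number of pivots is therefore bounded by the number of constraints times an angular length of the parametric path. Second, for a Gaussian objective this length is about $\sqrt d$ times the angular diameter of the current feasible cone. Third, in the spherical model that diameter is $O(d/k)$ after $k$ constraints.

Comparing the length of a shadow path with the lengths of its edges is an idea of [KS]. Random auxiliary objectives and perturbed bounds are used there and in [BBHK], where mean width also appears. Our Lemma 2 is a weighted form of the classical expression of mean width through edge lengths and external angles. The diameter estimate is essentially a learning bound of Balcan and Long [BL], and the margin estimates follow Dunagan, Spielman and Teng [DST]. We prove the forms we need.

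## 2. Preliminaries

We consider programs in the form treated in Section 11 of [AKS1]:
$$(P)\qquad \min c^Tx\quad\text{s.t.}\quad a_i^Tx\ge b_i,\quad i=1,\dots,n,$$
where $x\in\mathbb R^d$ and $n>d\ge1$. Sign constraints are discussed in Section 10. Let $\mathcal F$ be the event that $(P)$ is feasible, and $\mathcal O$ the event that it has an optimal solution.

Put $D:=d+1$ and call $r_i:=(-b_i,a_i)\in\mathbb R^D$ the $i$-th *row*. For $z=(z_0,\dots,z_d)$ and $I\subseteq\{1,\dots,n\}$ define
$$C_I:=\{z\mid z_0\ge0,\ r_i^Tz\ge0\text{ for }i\in I\},\qquad C_k:=C_{\{1,\dots,k\}}.$$
Thus $x$ is feasible exactly when $(1,x)\in C_n$. For a cone $C$, let $\delta(C)\le2$ be the Euclidean diameter of its set of unit vectors.

We truncate cones by a *box*
$$H:=\{z\mid 0\le z_0\le\beta_0,\ -\beta_j'\le z_j\le\beta_j\text{ for }j=1,\dots,d\},$$
whose $2d+1$ *bounds* $\beta_j,\beta'_j$ lie in $[1,2]$. The *cap* of $C$ is the set of points of $C\cap H$ at which some bound is tight.

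For hyperplanes and objectives in general position we use three facts about the $2^n$ choices of signs.

(1) Exactly $\sum_{i\le d}\binom ni$ choices are feasible [Bu].

(2) Exactly $\binom nd$ choices have an optimum, one for each vertex of the arrangement [A], [H].

(3) As the objective runs over a fixed segment, each vertex is optimal for at most $d+1$ choices [A], [H].

## 3. The Parametric Block-By-Block Algorithm

Every stage of our algorithm is a run of the Parametric Objective Algorithm [GaS]. Most stages have the following form.

Let $C$ be a cone and let $\varphi$ be a maximum of finitely many linear functions, nonnegative on $C$. A *sweep* with objective $u$ starts at the minimizer of $u^Tz$ over $C\cap H$. It follows the optimal vertex of
$$\min\ u^Tz+\theta t\quad\text{over}\quad Q:=\{(z,t)\mid z\in C\cap H,\ t\ge\varphi(z)\}$$
as $\theta$ increases from $0$. It stops as soon as $t=0$ or the optimal value reaches $0$. One of these must happen, because $(0,0)\in Q$.

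Let $k_0=0$, $k_1=\min(n,4D)$ and $k_{j+1}=\min(n,2k_j)$, until $n$ is reached. Phase I below is the Parametric CBC procedure of [AKS1], applied to a truncated cone and to these blocks of constraints. We call the whole the *Parametric Block-By-Block* (PBB) Algorithm.

**Statement of the PBB Algorithm:**

*Initialization.* Draw the bounds independently and uniformly from $[1,2]$. Draw a standard Gaussian vector $w\in\mathbb R^D$. Put $u:=(u_0,\lambda c/\|c\|)$, where $u_0$ is standard Gaussian and $\lambda$ is the length of a standard Gaussian vector in $\mathbb R^d$. All these choices are independent.

*Phase I, Stage 0.* Take the vertex of $H$ which minimizes $w^Tz$.

*Phase I, Stage $j\ge1$.* With $k=k_{j-1}$ and $l=k_j$, perform the sweep with objective $w$, cone $C_k$, and
$$\varphi(z)=\max\{0,-r_{k+1}^Tz,\dots,-r_l^Tz\}.$$

- Case 1: $t$ reaches $0$ while the value is negative. Go to the next stage, or to Phase II if $l=n$.
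- Case 2: The value reaches $0$. The first time this happens, replace $w$ by $-w$ and repeat Phase I. The second time, stop: $(P)$ is infeasible.

*Phase II, Stage (a).* Follow the minimizer over $C_n\cap H$ of $w\cos s+u\sin s$, as $s$ goes from $0$ to $\pi/2$. We call this a *turn*. If the value reaches $0$, go to Stage (c). Otherwise go to Stage (b).

*Phase II, Stage (b).* Perform the sweep with objective $u$, cone $C_n$ and $\varphi(z)=z_0$. If the value reaches $0$ at the vertex $z$, stop: $(z_1,\dots,z_d)/z_0$ is optimal. Otherwise stop: $(P)$ is unbounded.

*Phase II, Stage (c).* Let $c(s)$ consist of the last $d$ coordinates of $w\cos s+u\sin s$. The current vertex yields a vertex of $(P)$ optimal for $c(s)$. Continue on $(P)$ itself up to $s=\pi/2$, ending at an optimum or an unbounded ray.

We denote by $N$ the total number of pivots.

## 4. Proof of Validity

Assume that the rows are independent and have densities, and that $u$ is standard Gaussian and independent of them. The statements below hold with probability one.

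A row hyperplane contains no given flat on which $z$ is not identically zero. Hence the tight constraints are linearly independent at every point with $z\ne0$. The objectives of a stage form a one-parameter family, so no optimal face has dimension above one. While the value is negative, the optimal points lie on the cap, by homogeneity. The algorithm therefore never pivots at the degenerate vertex $z=0$.

In Case 1 the current point minimizes $w^Tz+\theta\varphi(z)$ and has $\varphi=0$. It therefore minimizes $w^Tz$ over $C_l\cap H$. If Phase I is completed, $C_n$ has a nonzero point with independent tight constraints. So $C_n$ has interior points and $(P)$ is feasible.

In Case 2 we have $w^Tz\ge0$ on $C_l$, hence on $C_n$. If this holds for both $w$ and $-w$, then $C_n\subseteq w^\perp$. Since $w$ is random, $C_n=\{0\}$.

Suppose the value reaches $0$ in Stage (b). It was negative before, so $z_0>0$. The function $(u+\theta e_0)^T(1,x)$ is nonnegative on the feasible set of $(P)$ and vanishes at the reported point, which is therefore optimal. If instead $z_0$ reaches $0$ at a negative value, then $(z_1,\dots,z_d)$ is an improving recession direction.

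On entering Stage (c), the current objective is nonnegative on $C_n$ and vanishes on the extreme ray through the current point $z$. If $z_0>0$, this ray is a vertex of $(P)$ optimal for $c(s)$. If $z_0=0$, then $c(s)$ is a nonnegative combination of the $d-1$ tight vectors $a_i$. These define an optimal unbounded edge of $(P)$, and one pivot finds its endpoint. Finally, the objectives for which $(P)$ is bounded form a convex cone. So if a later $c(s)$ is unbounded, then so is $c$. ∎

## 5. The Probabilistic Models

Let $K\ge1$ and $R\ge\sqrt D$. A model is *Smooth*, with parameters $K$ and $R$, if $c,r_1,\dots,r_n$ are independent, $c$ has a uniformly distributed direction, and each row $r$ has a density and satisfies the following.

(S1) The rows $r$ and $-r$ have the same distribution, and $\|r\|\le R$.

(S2) For all unit vectors $e,f$, all real $t$ and all $\varepsilon>0$,
$$\Pr\big[\,|r^Te+t|\le\varepsilon(1+|r^Tf|)\,\big]\le K\varepsilon .$$

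(S3) For every convex $S\subseteq\mathbb R^D$ and all $\varepsilon>0$, $\ \Pr[\operatorname{dist}(r,\partial S)\le\varepsilon]\le KD\varepsilon$.

By (S1) these models are row sign invariant in the sense of [AKS1]. A Smooth model is *Spread* if its rows are identically distributed and satisfy one more condition.

(S4) For all orthonormal $e,f$, the pair $(r^Te,r^Tf)$ has density at least $1/K$ on the disc of radius $3/K$ about the origin.

**Convex bodies.** Let the rows be uniform on an origin-symmetric convex body with identity covariance. Such a body contains the unit ball and lies in the ball of radius $D+1$ [KLS]. Its planar marginals are isotropic and log-concave. Their densities are therefore bounded below near the origin [LV] and bounded above by a decaying exponential [KLT], with absolute constants.

The lower bound gives (S4). For (S2), work in a plane containing $e$ and $f$. The part of the event in the $j$-th annulus of width one has area $O(\varepsilon(j+1)^2)$, and we sum against the exponential bound.

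For (S3), the inner and outer parallel sets of $S$ are convex. The part of the boundary of such a set inside the body has area at most the surface area of the body. That area is at most $D$ times the volume divided by the inradius. Integration bounds the probability by $2D\varepsilon$.

So these models are Spread, with an absolute constant $K$. Two of them have $R=O(\sqrt d)$:

- The *Uniform model*, in which all entries of the rows are independent and uniform on a fixed symmetric interval.
- The *Spherical model*, in which the rows have independent uniformly distributed directions, as Gaussian rows do. Here we first give the rows independent random lengths so that they become uniform in the ball of radius $\sqrt{D+2}$. This does not change the program.

**Perturbed data.** Let $\bar r_i$ be arbitrary vectors of norm at most one, and let $0<s\le D^{-1/2}$. The *Perturbed model* has
$$r_i=\pm\sqrt D\,(\bar r_i+s\xi_i),$$
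with independent fair signs and independent $\xi_i$ uniform in the ball of radius $\sqrt{D+2}$. Then $\|r_i\|\le3\sqrt D$, and every $r_i^Te$ has density at most $1/(s\sqrt D)$. Together with the surface area argument, this shows that the model is Smooth with $R=3\sqrt D$ and $K=8/s$.

The event $\mathcal F$ depends only on the rows. So $u$, $w$ and the bounds keep their distributions under $\mathcal F$. For the rows we have the following.

**Lemma 1:** In a Smooth model, conditional on $\mathcal F$ and on all the other rows, the density of $r_h$ is at most twice its unconditional density.

**Proof:** The other rows have a feasible point $x$. The event $r_h^T(1,x)\ge0$ implies $\mathcal F$, and by (S1) it has probability at least $1/2$. ∎

## 6. The Length of a Parametric Path

In this section only the objectives are random, and they are independent standard Gaussian vectors. Fix a box $H$ and a polyhedral cone $C\ne\{0\}$ in the halfspace $z_0\ge0$. Fix $\varphi$ as in Section 3. Assume that $\varphi$ is $R$-Lipschitz and that $\varphi(v)\le1$ for some unit vector $v\in C$. Write
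$$\delta:=\delta(C),\qquad L:=3+\ln(2\sqrt D),\qquad W:=R\delta L .$$

Let $\nu_0$ and $\nu_1$ be the smallest and largest norms on the cap, and put $\omega:=\ln(\nu_1/\nu_0)$. The gauge of $H$ is 1-Lipschitz and takes values in $[1/(2\sqrt D),1]$ on the unit vectors of $C$. Hence $1\le\nu_0\le\nu_1\le2\sqrt D$ and $\nu_1-\nu_0\le4D\delta$, and
$$\omega\le\min\{\ln(2\sqrt D),\,2\sqrt D\,\delta\},\qquad \operatorname{diam}(\text{cap})\le\nu_1\delta+\nu_1-\nu_0\le6D\delta. \tag{6.1}$$

We identify the vertices and bounded edges of $Q$ with their projections to $z$-space. Every nonzero vertex lies on the cap. For an edge $e=[p,q]$ with $\varphi(p)\ge\varphi(q)$ put
$$\ell_e:=\|q-p\|,\qquad\tau_e:=\varphi(p)-\varphi(q),\qquad\nu_e:=\max(\|p\|,\|q\|).$$
For fixed $\theta>0$, the objectives $u$ for which $e$ is optimal lie in the hyperplane
$$u^T(q-p)=\theta\tau_e. \tag{6.2}$$
Let $f_e(\theta)$ be the surface integral of the Gaussian density over this set of objectives.

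**Lemma 2:** For every $\theta>0$ and every coordinate $j$,
$$\sum_{e:\ p,q\ne0}f_e(\theta)\frac{\ell_e}{\nu_e}\le W,\qquad\qquad \sum_e f_e(\theta)\frac{(q_j-p_j)^2}{\ell_e}\le2 .$$

**Proof:** Let $z(u)$ be the optimal vertex, and let $G$ assign a vector to each vertex. The Gaussian density $\gamma$ satisfies $\nabla\gamma=-u\gamma$. Apply the divergence theorem on each polyhedron on which $z(u)$ is constant. The outer normal from the polyhedron of $p$ into that of $q$ is $(p-q)/\ell_e$. Summing, we get
$$-E\big[u^TG(z(u))\big]=\sum_e f_e(\theta)\,\frac{(G(p)-G(q))^T(p-q)}{\ell_e}. \tag{6.3}$$
The choice $G(z)=z_je_j$ gives the second inequality, since $|z_j|\le2$.

For the first, put $G(0)=0$ and
$$G(p)=\eta_p\frac p{\|p\|}-v,\qquad \eta_p:=1+\ln\frac{\|p\|}{\nu_0}\in[1,1+\omega].$$
An edge ending at $0$ contributes a nonnegative term to (6.3). If $p$ and $q$ are nonzero and form the angle $\psi$, then
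$$\begin{aligned}(G(p)-G(q))^T(p-q)&=(\eta_p-\eta_q)(\|p\|-\|q\|)+(\eta_p\|q\|+\eta_q\|p\|)(1-\cos\psi)\\ &\ge\frac{(\|p\|-\|q\|)^2+2\|p\|\|q\|(1-\cos\psi)}{\nu_e}=\frac{\ell_e^2}{\nu_e}.\end{aligned}$$
Also $G(p)=\eta_p(p/\|p\|-v)+(\eta_p-1)v$. By (6.1), the left side of (6.3) is at most
$$E\big[(1+\omega)\delta\|u\|+\omega|u^Tv|\big]\le(3+\omega)\sqrt D\,\delta\le W. \tag{6.4}$$
∎

The *path* of a sweep or a turn consists of the edges which are optimal, with negative value, for some value of the parameter. For a turn take $\varphi=0$. Summing over the path, define
$$\Lambda:=\sum_e\frac{\ell_e+\tau_e}{\nu_e},\qquad V_j:=\sum_e|q_j-p_j| .$$
Call $\kappa$ an *error bound* for a sweep if every point $p$ of the cap is within distance $\kappa\varphi(p)$ of a point of $C\cap H$ at which $\varphi=0$.

**Lemma 3:** Let $M:=\ln(3+2\kappa\sqrt D)$ for a sweep with error bound $\kappa$, and $M:=1$ for a turn. Then
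$$E\Lambda\le3W\sqrt M,\qquad EV_j\le4R\sqrt M .$$

**Proof:** Consider a sweep. Both $\varphi(z)$ and $-u^Tz$ are nonnegative and decreasing along the path. By (6.2), the second decreases by $\theta_e\tau_e$ on an edge traversed at the parameter $\theta_e$.

Apply Lemma A of the Appendix to these two sequences. The ratio $\varphi(z)/\|z\|$ varies by at most $R\delta$ and is at most $1+R\delta$. The ratio $-u^Tz/\|z\|$ varies by at most $\delta\|u\|$ and is at most $|u^Tv|+\delta\|u\|$. With (6.1) and (6.4) this gives
$$\sum_e\frac{\tau_e}{\nu_e}\le W,\qquad E\sum_e\frac{(1+\theta_e)\tau_e}{\nu_e}\le2W. \tag{6.5}$$
Without the weights the sums telescope, so
$$E\sum_e(1+\theta_e)\tau_e\le2R\sqrt D+2D\le4R^2. \tag{6.6}$$

Edges with $\tau_e=0$ are almost surely not traversed. For the others, (6.2) and Fubini's theorem show that $e$ is traversed at a parameter in $[\theta,\theta+d\theta]$ with probability at most $f_e(\theta)(\tau_e/\ell_e)\,d\theta$.

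Put $\Theta:=2\kappa\sqrt D$, and let $\sum'$ run over the edges of the path with $\theta_e\le\Theta$. Lemma 2 yields
$$E\sum{}'\frac{\ell_e^2}{\nu_e\tau_e(1+\theta_e)}\le\int_0^\Theta\frac{W\,d\theta}{1+\theta}\le WM,\qquad E\sum{}'\frac{(q_j-p_j)^2}{\tau_e(1+\theta_e)}\le2M .$$
By the Cauchy–Schwarz inequality with (6.5) and (6.6),
$$E\sum{}'\frac{\ell_e}{\nu_e}\le W\sqrt{2M},\qquad E\sum{}'|q_j-p_j|\le R\sqrt{8M}. \tag{6.7}$$

It remains to remove the restriction on $\theta_e$. Compare the first endpoint of $e$ with the point given by the error bound. Optimality shows that $\theta_e\le\kappa\|u\|$. So $\sum'$ covers the whole path when $\|u\|\le2\sqrt D$, an event of probability at least $3/4$. The path depends only on $u/\|u\|$, which is independent of this event. Hence (6.7) holds for the whole path with an extra factor $4/3$. Adding the first inequality of (6.5) proves the lemma for a sweep.

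For a turn, $f_e$ does not depend on $\theta$. The objective crosses the hyperplane $(q-p)^\perp$ with probability $1/2$. The time of crossing depends only on the components of $w$ and $u$ along $q-p$. At that time the objective is therefore standard Gaussian within the hyperplane. So $e$ is traversed with probability at most $\sqrt{\pi/2}\,f_e$, and $E\Lambda\le\sqrt{\pi/2}\,W$.

Summing the second inequality of Lemma 2 over $j$ gives $\sum f_e\ell_e\le2D$. By Cauchy–Schwarz, $EV_j\le\sqrt{\pi/2}\cdot\sqrt{4D}\le4R$. ∎

## 7. Analysis of the Smooth Model

All expectations in this section and the next are conditional on $\mathcal F$. The path of each sweep and turn is defined whether or not the algorithm reaches it. We add up the costs of all these paths, for both $w$ and $-w$.

Consider one sweep or turn, involving the rows $1,\dots,l$. Each edge ends when a new constraint becomes tight. Let $N_h$ count the edges which end on row $h$, and $N_\beta$ those which end on the bound $\beta$. The constraint $t\ge0$ becomes tight at most once, and $z_0\ge0$ cannot become tight twice in succession. Allowing one pivot to introduce $t$, the stage takes at most
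$$4+2\sum_hN_h+2\sum_\beta N_\beta$$
pivots.

**The rows.** Delete row $h$, from the cone or from $\varphi$. Let $\Lambda_h,\delta_h,M_h$ be the quantities of Section 6 for the resulting stage. We use the index $0$ when nothing is deleted. The assumptions of Section 6 hold under $\mathcal F$, with $v$ any unit vector in $C_n$.

Suppose an edge of the actual path ends on row $h$. That row is slack in the interior of the edge, so the edge remains optimal after the deletion, at the same parameter and with the same value. It is thus contained in an edge of the new path, and the hyperplane of row $h$ meets that edge. Different edges have different parameters. Hence $N_h$ is at most the number of edges of the new path which this hyperplane meets.

The new path does not involve $r_h$. Let $e$ be one of its edges, with endpoints $y,y'$ and $\|y\|=\nu_e$. If the hyperplane meets $e$, then
$$|r_h^Ty+t|\le|r_h^T(y'-y)|+\tau_e,$$
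where $t=\varphi(y)$ if row $h$ is in the block being introduced, and $t=0$ otherwise. Divide by $\nu_e$. By (S2) and Lemma 1, the probability of this event is at most $2K(\ell_e+\tau_e)/\nu_e$. Lemma 3 now gives
$$EN_h\le2K\,E\Lambda_h\le6KRL\;E\big[\delta_h\sqrt{M_h}\big].$$

**The bounds.** Replace a bound $\beta$ on the coordinate $j$ by $2$. By the same argument, $N_\beta$ is at most the number of edges of the new path which meet the hyperplane of the actual bound. Since $\beta$ is uniform on $[1,2]$, an edge does so with probability at most $|q_j-p_j|$. The error bounds below hold for every box, so $EN_\beta\le4R\,E\sqrt{M_0}$.

The expected number of pivots in the stage is therefore at most
$$4+12KRL\sum_{h=1}^l\sqrt{E\delta_h^2}\,\sqrt{EM_h}+16DR\sqrt{EM_0}. \tag{7.1}$$

**Error bounds in Phase I.** Define the margin
$$\rho_l:=\max\Big\{\min_{i\le l}r_i^Tz\ \Big|\ \|z\|\le1,\ z_0\ge0\Big\}.$$
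Under $\mathcal F$ it is almost surely positive. There is then a point $p^\circ$ on the cap with $r_i^Tp^\circ\ge\rho_l$ for all $i\le l$. For $p$ on the cap, $\varphi$ vanishes at
$$p+\frac{\varphi(p)}{\varphi(p)+\rho_l}\,(p^\circ-p).$$
By (6.1), $6D\delta_h/\rho_l$ is an error bound, for $0\le h\le l$.

Lemma B gives $E\ln(1+1/(l\rho_l))=O(\ln(KD))$. Split the logarithm defining $M_h$ and apply Jensen's inequality. We obtain
$$EM_h=O\big(\ln(KD)+\ln(1+l\,E\delta_h)\big). \tag{7.2}$$

**Error bounds in Stage (b).** Let $I$ be the set of rows present, and let
$$\alpha_I:=\max_{\|x\|=1}\min_{i\in I}a_i^Tx .$$
A point $p=(z_0,x)$ of the cap has $a_i^Tx\ge-Rz_0$ for all $i\in I$.

If $\alpha_I<0$, this implies $\|x\|\le Rz_0/|\alpha_I|$, and we compare $p$ with the origin. If $\alpha_I>0$, let $x^\circ$ attain the maximum. We compare $p$ with the point
$$\Big(0,\ x+\frac{Rz_0}{Rz_0+\alpha_I}(x^\circ-x)\Big)\in C_I\cap H .$$
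In both cases $1+3R\sqrt D/|\alpha_I|$ is an error bound. Lemma B gives
$$EM_h=O(\ln(KnR)). \tag{7.3}$$

**Stage (c).** Fix the rows up to sign, and fix the objectives. Under $\mathcal F$ the signs are uniform over the feasible choices. By facts (1) and (3) of Section 2, the expected number of vertices on the parametric path is at most $d+1$, for each of $w$ and $-w$.

Now use $\delta_h\le2$ in (7.1) and (7.2). The values of $l$ sum to $O(n)$, and there are $O(\ln(2n/d))$ stages. We have proved:

**Theorem 1:** In every Smooth model the PBB Algorithm satisfies
$$E[N\mid\mathcal F]=O\big(KnR\,\ln^{3/2}(KnR)\big).$$

**Corollary 1:** In the Perturbed model, for arbitrary centers of norm at most one and $0<s\le D^{-1/2}$,
$$E[N\mid\mathcal F]=O\Big(\frac{n\sqrt d}{s}\,\ln^{3/2}\frac ns\Big).$$

The corollary also holds for random centers, chosen independently of everything else, since we may condition on them.

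## 8. Analysis of the Spread Model

In a Spread model the cone shrinks as fast as the number of constraints grows. By Lemma C, any $k$ rows define a cone with $E\delta^2=O((D/k)^2)$. In this section the constants may depend on $K$.

In each sweep or turn, either $l\le4D$, or at least $l/2-1$ rows define the cone after a deletion. In both cases $E\delta_h^2=O((D/l)^2)$ for $0\le h\le l$.

In Phase I, (7.2) now gives $EM_h=O(\ln(2d))$. By (7.1) each stage takes $O(dR\ln^{3/2}(2d))$ expected pivots, *whatever the size of its block*. By (7.1) and (7.3), Phase II takes $O(dR\ln(2d)\sqrt{\ln(nR)})$ expected pivots. Since $R\ge\sqrt D$, we have $\ln(nR)=O(\ln(2R)\ln(2n/d))$. Summing over the stages, we obtain:

**Theorem 2:** In every Spread model the PBB Algorithm satisfies
$$E[N\mid\mathcal F]=O\big(dR\,\ln^{3/2}(2R)\,\ln(2n/d)\big),$$
with a constant depending only on $K$. In particular, in the Spherical and Uniform models,
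$$E[N\mid\mathcal F]=O\big(d^{3/2}\ln^{3/2}(2d)\,\ln(2n/d)\big).$$

## 9. Programs With an Optimal Solution

By facts (1) and (2) of Section 2,
$$\frac{\Pr[\mathcal F]}{\Pr[\mathcal O]}=\sum_{i\le d}\binom ni\Big/\binom nd .$$
Let $n\ge2d$. The ratio decreases with $n$ and is at most $2\sqrt d$ at $n=2d$. It is also bounded by a geometric series with quotient $d/(n-d+1)$. So it is at most
$$\chi(n,d):=\min\Big\{2\sqrt d,\ \frac{n-d+1}{n-2d+1}\Big\}.$$
Since $\mathcal O\subseteq\mathcal F$, we get:

**Corollary 2:** For $n\ge2d$, Theorems 1 and 2 hold conditional on $\mathcal O$ with the extra factor $\chi(n,d)$. This factor is below $2$ when $n\ge3d$.

In the Spherical model the remaining range follows by duality. Rescale the rows to be standard Gaussian. Let $g$ be $e_0$ times the length of an independent standard Gaussian vector in $\mathbb R^D$. Then $(P)$ amounts to minimizing $u^Tz$ subject to $g^Tz=1$ and $r_i^Tz\ge0$.

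After a common random rotation, $r_1,\dots,r_n,g,u$ are independent standard Gaussian vectors. Their linear dependencies $(y_1,\dots,y_n,y_g,y_u)$ therefore form a uniformly random subspace $Y$ of dimension $n-d+1$. The dual program maximizes $y_g$ over $Y$ subject to $y_u=-1$ and $y_1,\dots,y_n\ge0$.

Parametrize $Y$ by a Gaussian matrix drawn conditional on having column space $Y$. Unconditionally, the rows of this matrix are independent standard Gaussian vectors. Rotate the parameters so that $-y_u$ is a positive multiple of the first one. The dual is then an instance of the Spherical model with $n$ constraints and $n-d$ variables. It has an optimum exactly when $(P)$ does.

**Theorem 3:** Let $\Delta:=\min(d,n-d)$. In the Spherical model, apply the PBB Algorithm to whichever of $(P)$ and its dual has fewer variables. Then, for all $n>d$,
$$E[N\mid\mathcal O]=O\big(\chi(n,\Delta)\,\Delta^{3/2}\ln^{3/2}(2\Delta)\,\ln(2n/\Delta)\big).$$

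## 10. Linear Programs With Non-negativity Constraints

In Smale's model [S] the program is $\min c^Tx$ subject to $Ax\ge b$ and $x\ge0$, with $A\in\mathbb R^{m\times d}$. After rescaling, all entries are independent standard Gaussians. Put $n:=m+d$. The sign constraints have no density, but a random change of variables supplies one.

First multiply each variable by an independent random sign. The sign constraints become the rows $\pm e_j$, and the other data remain Gaussian and independent of these signs.

Next substitute $z=(I+\Xi)z'$. Row $0$ of $\Xi$ is zero, and row $j$ is $s\xi_j^T$ as in the Perturbed model, with $s:=1/(nD^2)$. Then $\|\Xi\|\le2/(nD)\le1/2$, so this is an invertible affine change of $x$. Up to scaling, the sign constraints now have the Perturbed distribution. Give the other rows random lengths as in the Spherical model.

If $r$ is standard Gaussian and $T$ is invertible, the direction of $T^Tr$ has density $|\det T|^{-1}\|T^{-T}y\|^{-D}$ relative to the uniform distribution. For $T=I+\Xi$ this is $\exp(O(1/n))$. The same estimate holds for the direction of the new objective.

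The joint distribution of the rows and the objective direction is thus within a constant factor, above and below, of a Smooth model with $K=O(nd^2)$ and $R=O(\sqrt d)$. Conditional expectations change by a constant factor only, and Theorem 1 applies. The counting in Section 9 applies when $m\ge d$. Otherwise we pass to the dual, which has the same form.

**Theorem 4:** In Smale's model, the PBB Algorithm preceded by this change of variables satisfies
$$E[N\mid\mathcal F]=O(n^2d^{5/2}\ln^{3/2}n).$$
If it is applied to the dual whenever $m<d$, then
$$E[N\mid\mathcal O]=O(n^2\min(m,d)^3\ln^{3/2}n).$$

## 11. A Lower Bound for CBC Algorithms

By a *CBC algorithm* we mean one which holds, for $k=d,d+1,\dots$ in turn, a vertex $x_k$ of the polyhedron defined by the first $k$ constraints. This vertex may depend on those constraints, on $c$ and on internal randomness, but not on later constraints. The three families of [AKS1] are of this kind. Each time constraint $k+1$ cuts off $x_k$, a pivot is needed.

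Work in the Spherical model, conditional on $\mathcal O$. The set $B$ of the $d$ constraints tight at the optimum $x^*$ is uniformly distributed. Let $v$ be the unit vector along $(1,x^*)$. Given $B$, its rows and $c$, the directions of the other rows are independent and uniform on the hemisphere $r^Tv>0$. Their hyperplanes are thus uniformly distributed.

Let $d\le k\le n/4$. By Markov's inequality, $|B\cap\{1,\dots,k\}|\le d/2$ with probability at least $1/2$. Given this intersection, $k+1\notin B$ with probability at least $2/3$. Fix a set $B$ with both properties.

A vertex determined by the first $k$ constraints uses $j\ge d/2$ hyperplanes outside $B$, and $d-j$ from $B$. The latter cut out a $j$-dimensional great sphere through $v$. The former meet it in a uniformly random antipodal pair, which comes within the angle $\varepsilon$ of $v$ with probability at most $\varepsilon^j$. For $\varepsilon:=d/(16ek)$, the expected number of vertices within this angle is at most
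$$2^{d/2}\max_{d/2\le j\le d}\Big(\frac{ek\varepsilon}{j}\Big)^j\le2^{d/2}\,8^{-d/2}\le\frac12 .$$

If $(1,x_k)$ forms the angle $\psi$ with $v$, constraint $k+1$ cuts it off with probability $\psi/\pi$. A pivot is therefore needed with probability at least $\frac13\cdot\frac12\cdot\varepsilon/\pi\ge d/(820k)$. Summing over $k$, we get:

**Theorem 5:** In the Spherical model with $n\ge4d$, every CBC algorithm takes at least
$$\frac d{820}\,\ln\frac n{4d}$$
expected pivots, conditional on $\mathcal O$.

## 12. Summary and Discussion

The upper bounds are collected in the following table.

| Model | Order of the bound on $E[N\mid\mathcal F]$ |
|---|---|
| Spherical, Uniform | $d^{3/2}\ln^{3/2}(2d)\ln(2n/d)$ |
| Spread, fixed $K$ | $dR\ln^{3/2}(2R)\ln(2n/d)$ |
| Smooth | $KnR\ln^{3/2}(KnR)$ |
| Perturbed | $(n\sqrt d/s)\ln^{3/2}(n/s)$ |
| Smale's | $n^2d^{5/2}\ln^{3/2}n$ |

*Table 1: Bounds for the PBB Algorithm. For $n\ge3d$ they also hold conditional on $\mathcal O$.*

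For the Spherical model these results answer the objection raised in [AKS1]. Its authors suspected that solvable programs are harder than infeasible ones. Theorem 5 confirms this for their algorithms: the bound depending on $d$ only does not survive conditioning on solvability. Polynomial behavior does survive, since a block version of their parametric algorithm pays only a logarithmic factor in $n$.

We have not obtained a distribution-free result. The unconditional quadratic bound needs only sign invariance and general position, whereas our proofs use smooth rows and a random objective. We do not know whether a comparably simple variant is polynomial on a uniformly random cell of every hyperplane arrangement. We also do not claim that the exponent $3/2$ is optimal, or that the factor $\ln n$ is necessary outside the CBC family.

## REFERENCES

[A] Adler, I., "The Expected Number of Pivots Needed to Solve Parametric Linear Programs and the Efficiency of the Self-Dual Simplex Method", working paper, University of California, Berkeley (1983).

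[AKS1] Adler, I., Karp, R. M. and Shamir, R., "A Family of Simplex Variants Solving an $m\times d$ Linear Program in Expected Number of Pivot Steps Depending on $d$ Only", *Math. Oper. Res.* 11 (1986).

[AKS2] Adler, I., Karp, R. M. and Shamir, R., "A Simplex Variant Solving an $m\times d$ Linear Program in $O(\min(m^2,d^2))$ Expected Number of Pivot Steps", *J. Complexity* 3 (1987).

[AM] Adler, I. and Megiddo, N., "A Simplex Algorithm Whose Average Number of Steps Is Bounded Between Two Quadratic Functions of the Smaller Dimension", *J. ACM* 32 (1985).

[BBHK] Bach, E., Black, A. E., Huiberts, S. and Kafer, S., "Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book", arXiv:2510.21613 (2025).

[BH] Bach, E. and Huiberts, S., "Optimal Smoothed Analysis of the Simplex Method", arXiv:2504.04197 (2025).

[BL] Balcan, M.-F. and Long, P. M., "Active and Passive Learning of Linear Separators under Log-concave Distributions", *Proc. COLT* (2013).

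[BEHW] Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K., "Learnability and the Vapnik–Chervonenkis Dimension", *J. ACM* 36 (1989).

[Bo] Borgwardt, K. H., *The Simplex Method: A Probabilistic Analysis*, Springer (1987).

[Bu] Buck, R. C., "Partition of Space", *Amer. Math. Monthly* 50 (1943).

[DST] Dunagan, J., Spielman, D. A. and Teng, S.-H., "Smoothed Analysis of Interior-Point Algorithms: Condition Number", arXiv:cs/0302011 (2003).

[GaS] Gass, S. and Saaty, T., "The Computational Algorithm for the Parametric Objective Function", *Naval Res. Logist. Quart.* 2 (1955).

[H] Haimovich, M., "The Simplex Algorithm Is Very Good!", manuscript, Columbia University (1983).

[KLS] Kannan, R., Lovász, L. and Simonovits, M., "Isoperimetric Problems for Convex Bodies and a Localization Lemma", *Discrete Comput. Geom.* 13 (1995).

[KS] Kelner, J. A. and Spielman, D. A., "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming", *Proc. STOC* (2006).

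[KM] Klee, V. and Minty, G. J., "How Good Is the Simplex Algorithm?", in *Inequalities III*, Academic Press (1972).

[KLT] Klivans, A. R., Long, P. M. and Tang, A. K., "Baum's Algorithm Learns Intersections of Halfspaces with Respect to Log-Concave Distributions", *Proc. RANDOM* (2009).

[LTF] Li, Y., Tang, J. and Fang, C., "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations", arXiv:2612.15390 (2026).

[LV] Lovász, L. and Vempala, S., "The Geometry of Logconcave Functions and Sampling Algorithms", *Random Structures Algorithms* 30 (2007).

[S] Smale, S., "On the Average Number of Steps of the Simplex Method of Linear Programming", *Math. Programming* 27 (1983).

[ST] Spielman, D. A. and Teng, S.-H., "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time", *J. ACM* 51 (2004).

[T] Todd, M. J., "Polynomial Expected Behavior of a Pivoting Algorithm for Linear Complementarity and Linear Programming Problems", *Math. Programming* 35 (1986).

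## APPENDIX

**Lemma A:** Let $y_0>y_1>\dots>y_J\ge0$. Let $x_i\in[\nu_0,\nu_1]$, where $\nu_0>0$, and suppose $0\le S_0\le y_i/x_i\le S_1$ for all $i$. Then
$$\sum_{i<J}\frac{y_i-y_{i+1}}{\max(x_i,x_{i+1})}\le S_1-S_0+S_1\ln\frac{\nu_1}{\nu_0}.$$

**Proof:** For $y\le y_i$ we have $x_i\ge\max(\nu_0,y/S_1)$. The sum is therefore at most
$$\int_{S_0\nu_0}^{S_1\nu_1}\frac{dy}{\max(\nu_0,y/S_1)},$$
which equals the right side. ∎

**Lemma B:** In a Smooth model, for every $1\le l\le n$ and every fixed nonempty $I$,
$$E\Big[\ln\Big(1+\frac1{l\rho_l}\Big)\,\Big|\,\mathcal F\Big]=O(\ln(KD)),\qquad E\Big[\ln\Big(1+\frac1{|\alpha_I|}\Big)\,\Big|\,\mathcal F\Big]=O(\ln(KnR)).$$

**Proof:** By the minimax theorem, $\rho_l$ is the least norm of $\sum_{i\le l}\lambda_ir_i+\mu e_0$, over convex coefficients $\lambda$ and $\mu\ge0$. By Carathéodory's theorem we may assume that some $\lambda_h\ge1/(D+1)$. Then $r_h$ is within $(D+1)\rho_l$ of the cone generated by $-e_0$ and the vectors $-r_i$ with $i\le l$, $i\ne h$. It lies outside that cone because $\rho_l>0$. Lemma 1 and (S3) give
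$$\Pr[\rho_l\le\varepsilon\mid\mathcal F]\le2KD(D+1)\,l\varepsilon,$$
and integration proves the first claim.

For the second, let $0<\varepsilon\le1$. For every initial segment $J$ of $I$ and every $h\in J$, consider the cone $S_{J,h}\subseteq\mathbb R^d$ generated by the $-a_i$ with $i\in J\setminus\{h\}$. Apply Lemma 1 and (S3) to $\mathbb R\times S_{J,h}$. Except with conditional probability $2KDn^2\varepsilon$, every $a_h$ is at distance more than $\varepsilon$ from $\partial S_{J,h}$. Assume this.

If $0\notin\operatorname{conv}\{a_i\mid i\in J\}$, the preceding argument shows that $\alpha_J\ge\varepsilon/D$. This settles the case in which $0$ is outside the convex hull for $J=I$.

Otherwise let $J$ be the shortest initial segment whose convex hull contains $0$, and let $h$ be its last element. Then $S_{J,h}$ contains the ball of radius $\varepsilon$ about $a_h$. So for every unit vector $y$,
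$$\varepsilon y=a_h+\sum_{i\in J\setminus\{h\}}\lambda_ia_i\qquad\text{with }\lambda\ge0 .$$
Since $\alpha_{J\setminus\{h\}}\ge\varepsilon/D$, we have $\sum\lambda_i\le2RD/\varepsilon$. The convex hull thus contains the ball of radius $\varepsilon^2/(3RD)$ about the origin.

In both cases $|\alpha_I|\ge\varepsilon^2/(3RD)$, and integration proves the second claim. ∎

**Lemma C:** In a Spread model, every fixed set $I$ of $k\ge1$ rows satisfies
$$E[\delta(C_I)^2\mid\mathcal F]=O((D/k)^2),$$
with a constant depending only on $K$.

**Proof:** We may assume $k\ge2D$. Let $\bar x$ be the feasible point of $(P)$ nearest to the origin, let $B$ be its set of tight constraints, and let $v$ be the unit vector along $(1,\bar x)$. Almost surely $|B|\le d$.

A given set is $B$ exactly when two conditions hold. The nearest point of its own subsystem must make all its constraints tight, and all other constraints must be slack at that point. Hence, given $B$ and its rows, the other rows are independent, each conditioned only on $r^Tv>0$. At least $k/2$ of them belong to $I$.

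Let $0<\varepsilon\le1$. If $\delta(C_I)>2\varepsilon$, then by convexity $v+\varepsilon f\in C_I$ for some unit vector $f\perp v$.

Call a row of $I\setminus B$ *close* if $r^Tv<\varepsilon/K$. A close row with $r^Tf<-1/K$ cuts off $v+\varepsilon f$. By (S2), a row is close with probability at most $\varepsilon$. By (S4), for each fixed $f$, it is close and has $r^Tf<-1/K$ with probability at least $2\varepsilon/K^3$. So each of these halfspaces has probability at least $2/K^3$ under the distribution of a close row.

Halfspaces of $\mathbb R^D$ have VC dimension $D+1$. By the $\varepsilon$-net theorem [BEHW], $j$ independent points miss some halfspace of probability at least $2/K^3$ with probability at most $\exp(\Gamma D-j/\Gamma)$, where $\Gamma$ depends only on $K$. By Chernoff's bound, there are fewer than $\varepsilon k/(2K^3)$ close rows with probability at most $\exp(-\varepsilon k/(8K^3))$. After enlarging $\Gamma$,
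$$\Pr[\delta(C_I)>2\varepsilon\mid\mathcal F]\le2\exp(\Gamma D-\varepsilon k/\Gamma).$$
Integrating this tail completes the proof. ∎
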